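# Second-Order Convergence of the Approximation Problems for Stochastic Vector Variational Inequality Problems: The Exact Smoothing Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smoothing sample average approximation of the conditional value-at-risk (CVaR) model for stochastic vector variational inequality problems. Luo and Zhang proved convergence of its global optimal solutions and stationary points as the sample size $N$ tends to infinity and the smoothing parameter $\mu$ tends to zero. Their results do not prevent local optimal solutions from approaching a saddle point. We consider problems with compact support and locally Lipschitz Jacobians whose gap function is almost surely $C^2$ near each given feasible point. We prove that accumulation points of local optimal solutions are second-order stationary with probability one, for every such problem, if and only if $N\mu/\ln N\to\infty$. The CVaR objective need not be differentiable, and the loss need not have a density. The $C^2$ assumption can be dropped for solutions that are optimal within a radius $e^{-o(N)}$. We also show that, in the worst case, excluding a saddle point of curvature $-\gamma$ requires $N\mu/\ln N$ of order $\gamma^{-2}$, and that this order suffices.

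## 1. Introduction

Let $X\subseteq\mathbb R^n$ be nonempty, closed and convex. A variational inequality problem asks for $x^*\in X$ with $(x-x^*)^Tf(x^*)\ge0$ for all $x\in X$. Equilibrium models often have several criteria and uncertain data. They lead to the stochastic vector variational inequality problem (SVVIP): find $x^*\in X$ such that, almost surely,
$$
\big((x-x^*)^TF_1(x^*,\xi),\dots,(x-x^*)^TF_m(x^*,\xi)\big)\notin-\operatorname{int}\mathbb R^m_+\qquad\forall x\in X. \tag{1}
$$

Since (1) rarely has a solution, one minimizes a deterministic measure of its violation. Expected residual models appear in [2, 3]. Following the scalar model of Chen and Lin [4], Luo and Zhang [1] minimized the CVaR of a regularized gap function. They approximated this model by smoothing sample average approximation (SSAA) problems with sample sizes $N_k\to\infty$ and smoothing parameters $\mu_k\to0$. Their two theorems say that global optimal solutions accumulate at global optimal solutions, and that stationary points with bounded multipliers accumulate at stationary points.

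First-order convergence is well understood. Xu and Zhang [5] treated general smoothing schemes. Rates and uniform laws for subdifferentials are given in [6, 7, 8], and their limitations in [9]. For a nonconvex model, however, first-order results allow the limit to be a saddle point, or even a local maximizer of the risk.

For smooth integrands, Bastin, Cirillo and Toint [10] and Mei, Bai and Montanari [11] showed that sampling preserves second-order conditions. For nonsmooth integrands, Wang, Díaz and Jiang [12] recently showed that empirical local minimizers can accumulate at strict saddle points of the true objective. Jin et al. [13] escape shallow empirical minima by Gaussian smoothing in the decision variable, assuming that the true objective has a Lipschitz Hessian. The SSAA problems lie between the smooth and nonsmooth settings, because the second derivative of the smoothing function grows like $1/\mu_k$.

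In this paper, we determine exactly how much smoothing is needed. For regular problems satisfying assumptions (A1) and (A2) of Section 2, the condition
$$
\frac{N_k\mu_k}{\ln N_k}\longrightarrow\infty \tag{2}
$$
gives a second-order version of [1, Theorem 2]. Conversely, every schedule violating (2) fails with probability one on some such problem. To our knowledge, neither direction was known for this model. We assume more smoothness in $x$ than [1], but need neither a density for $\xi$ nor differentiability in $\xi$.

Several tools come from elsewhere. Condition (2) is the classical bandwidth condition for uniform consistency of kernel estimators [14], and its failure is tied to unusually dense clusters of sample points [15]. Smoothing by convolution is standard [16], notably in quantile regression [17]. The bump construction in Lemma 4 is of the kind used in counterexamples to Sard's theorem [18]; accumulating pieces also appear in [9]. The new work is to exclude saddle points without any density or smoothness assumption on the distribution of the loss, and to turn dense clusters into actual local optimal solutions.

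Section 2 gives the assumptions, and Section 3 gives the model and the optimality notions. Section 4 records first-order convergence. Section 5 proves second-order convergence, and Section 6 proves that (2) is sharp. Section 7 concludes.

## 2. Preliminaries

Let $\Lambda$ be the unit simplex in $\mathbb R^m$. Put $Z=X\times\Lambda$, $z=(x,\lambda)$ and $F(z,\xi)=\sum_j\lambda_jF_j(x,\xi)$. For $C>0$ and a symmetric positive definite matrix $G$, the regularized gap function [19, 2] is
$$
\begin{aligned}
g(z,\xi)&=\max_{y\in X}\Big\{(x-y)^TF(z,\xi)-\frac C2\|x-y\|_G^2\Big\}\\
&=\frac1{2C}\|F(z,\xi)\|_{G^{-1}}^2-\frac C2\operatorname{dist}_G\big(x-(CG)^{-1}F(z,\xi),X\big)^2 .
\end{aligned}\tag{3}
$$
We use the following assumptions.

**(A1)** The support $Q$ of $\xi$ is compact, and each $F_j$ and $\nabla_xF_j$ is continuous on $\mathbb R^n\times Q$.

**(A2)** Each $\nabla_xF_j(\cdot,\xi)$ is Lipschitz on bounded sets, uniformly in $\xi\in Q$.

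The squared distance to a closed convex set has a Lipschitz gradient. Hence $g$ and $\nabla_zg$ are jointly continuous under (A1). If (A2) also holds, then $\nabla_zg(\cdot,\xi)$ is Lipschitz on bounded sets, uniformly in $\xi$.

**Definition 1.** The problem is *regular* if, for each $z\in Z$ and almost every $\xi$, the function $g(\cdot,\xi)$ is $C^2$ near $z$. The null set may depend on $z$, and the neighborhood on $\xi$.

Suppose that the $F_j(\cdot,\xi)$ are $C^2$. By (3), the problem is regular if $X=\mathbb R^n$. It is also regular if $X$ is polyhedral and $F(z,\xi)$ has a density for each $z\in Z$, since the projection onto $X$ is locally affine outside finitely many hyperplanes.

We write $P$ for expectation or probability with respect to $\xi$, and $P_N$ for the average over $N$ independent copies of $\xi$.

**Lemma 1.** *Let $\theta$ range over a subset of a ball of radius $2$ in $\mathbb R^p$. Let $Y(\theta,\xi)$ be measurable in $\xi$ and $L_0$-Lipschitz in $\theta$, with $0\le Y\le b$ and $PY\le v$. Then, for $0<\varepsilon\le v$,*
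$$
\mathbb P\Big\{\sup_\theta(P_N-P)Y>3\varepsilon\Big\}\le\Big(1+\frac{4L_0}\varepsilon\Big)^p\exp\Big(-\frac{3N\varepsilon^2}{8bv}\Big).
$$

*Proof.* The index set has an $(\varepsilon/L_0)$-net with at most $(1+4L_0/\varepsilon)^p$ points. Since $\operatorname{Var}Y\le bv$, Bernstein's inequality bounds the probability that $(P_N-P)Y>\varepsilon$ at one net point by the exponential factor. Moving to the nearest net point changes $(P_N-P)Y$ by at most $2\varepsilon$. ∎

## 3. The CVaR Model and Its Approximation Problems

Fix $\alpha\in(0,1)$. Put $\kappa=(1-\alpha)^{-1}$, $w=(z,u)$, $W=Z\times\mathbb R_+$ and $d=n+m+1$. Using the representation of CVaR in [20], the model of [1] is
$$
\min_{w\in W}\ \Theta(w)=u+\kappa P[g(z,\xi)-u]_+ . \tag{4}
$$
Let $h_\mu(t)=\mu\ln(1+e^{t/\mu})$ and $\Theta_{N,\mu}(w)=u+\kappa P_Nh_\mu(g(z,\xi)-u)$. The SSAA problems are
$$
\min_{w\in W}\ \Theta_k(w)=\Theta_{N_k,\mu_k}(w). \tag{5}
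$$
Throughout, $N_k$ is strictly increasing and $0<\mu_k\to0$. Unless stated otherwise, the samples for different $k$ may depend on each other in any way. An accumulation point of solutions of (5) means a limit of such solutions along a subsequence of indices $k$.

Let $V$ be a standard logistic random variable. It is symmetric, its density at $v$ is at most $e^{-|v|}$, and
$$
h_\mu(t)=\mathbb E_V[t+\mu V]_+ . \tag{6}
$$
Indeed, both sides have the same derivative and vanish at $-\infty$. We also have
$$
0\le h_\mu-[\,\cdot\,]_+\le\mu\ln2,\qquad 0\le h_\mu'\le1,\qquad 0\le h_\mu''\le\frac1{4\mu},\qquad |h_\mu'''|\le\frac1{\mu^2}.
$$

In the next two definitions, $f$ is $\Theta$ or $\Theta_{N,\mu}$, and $\bar w=(\bar z,\bar u)\in W$.

**Definition 2.** The point $\bar w$ is *stationary* if $f(w)\ge f(\bar w)-o(\|w-\bar w\|)$ for $w\in W$. For $r\ge0$, it is an *$r$-local optimal solution* if it is a local optimal solution that minimizes $f$ over $\{w\in W:\|w-\bar w\|\le r\}$.

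Stationarity implies $0\in\partial f(\bar w)+N_W(\bar w)$, where $\partial$ is the Clarke gradient and $N_W$ the normal cone. The Karush–Kuhn–Tucker points of (5) used in [1] are stationary in this sense. The $0$-local optimal solutions are simply the local optimal solutions.

Since $\Theta$ may be nonsmooth, we measure curvature by second differences, in the spirit of [21].

**Definition 3.** A *feasible deformation* at $\bar w$ is a family of maps
$$
\Phi_t(z,u)=(\varphi(t,z),\,u+\beta(t,z))
$$
such that $\varphi,\beta$ are $C^2$ near $(0,\bar z)$, $\Phi_0$ is the identity, and $\Phi_t(w)\in W$ for all $(t,w)\in\mathbb R\times W$ near $(0,\bar w)$. Put
$$
\Delta_tf(w)=\frac{f(\Phi_t(w))+f(\Phi_{-t}(w))-2f(w)}{t^2}.
$$
For $\gamma>0$, we say that $f$ has *curvature at most $-\gamma$ at $\bar w$ along $\Phi$* if
$$
\Delta_tf(w)\le-\gamma\quad\text{for all }(t,w)\in(0,\infty)\times(Z\times\mathbb R)\text{ near }(0,\bar w). \tag{7}
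$$
A stationary point is a *strict saddle point* if (7) holds for some $\Phi$ and $\gamma$. Otherwise it is *second-order stationary*.

Every local optimal solution is second-order stationary. In the smooth case, this notion implies the familiar condition on the Lagrangian.

**Lemma 2.** *Let $X=\{x:c_i(x)\le0,\ l_j(x)=0\}$, with finitely many $C^2$ constraints whose active gradients are linearly independent at $\bar x$. Suppose that $\Theta$ is $C^2$ near a second-order stationary point $\bar w$ of (4). Then the Hessian of the Lagrangian at $\bar w$ is positive semidefinite on the common null space of the gradients of the active constraints of $W$.*

*Proof.* The active constraints of $W$ have independent gradients, so multipliers exist. Let $\mathcal L$ be the Lagrangian, and let $v=(v_z,v_u)$ lie in the null space. Complete the active constraint functions of $Z$ to a local $C^2$ diffeomorphism $\Gamma$, and set
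$$
\varphi(t,z)=\Gamma^{-1}\big(\Gamma(z)+t\,\Gamma'(\bar z)v_z\big),\qquad\beta(t,z)=tv_u .
$$
All constraints active at $\bar w$ are constant along these curves, so the deformation is feasible. Since $\nabla\mathcal L(\bar w)=0$, the second derivative of $\Theta(\Phi_t(\bar w))$ at $t=0$ equals $v^T\nabla^2\mathcal L(\bar w)v$. If this were negative, continuity would give (7). ∎

## 4. Convergence of Stationary Points

The following is a multiplier-free form of [1, Theorem 2]. Results of this kind are known [5], and we include a short proof for completeness.

**Theorem 1.** *Assume (A1). With probability one, $\Theta_k\to\Theta$ uniformly on bounded sets, and every accumulation point of stationary points of (5) is stationary for (4).*

*Proof.* On a ball of radius $2$, the functions $Y=h_{\mu_k}(g(z,\xi)-u)$ have a common bound $b$ and a common Lipschitz constant. Apply Lemma 1 to $Y$ and $b-Y$. The Borel–Cantelli lemma and the bound $\mu_k\ln2$ on the smoothing error give uniform convergence.

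Let stationary points $w^k$ converge to $\bar w$ along a subsequence. Let $\omega$ be a continuous modulus of continuity of $\nabla_zg(\cdot,\xi)$ near $\bar z$, uniform in $\xi$. Since $h_\mu$ is convex and $0\le h_\mu'\le1$, for $w\in W$ near $\bar w$ we have
$$
\Theta_k(w)\ge\Theta_k(w^k)+\nabla\Theta_k(w^k)^T(w-w^k)-\kappa\,\omega(\|w-w^k\|)\|w-w^k\|.
$$
The gradient term is nonnegative. Dropping it and passing to the limit shows that $\bar w$ is stationary. ∎

## 5. Convergence of Local Optimal Solutions and Second-Order Stationary Points

The part of the sampled curvature that grows like $1/\mu$ is nonnegative. Where the true curvature is negative, its mean must therefore be bounded. Its variance is then of order $1/\mu$ rather than $1/\mu^2$, whatever the distribution of the loss. The next lemma makes this precise.

Assume (A1) and (A2). Let $\Theta$ have curvature at most $-\gamma$ at $\bar w$ along $\Phi$, where $0<\gamma\le1$. Put
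$$
q(t,w,\xi)=g(\varphi(t,z),\xi)-u-\beta(t,z),
$$
and let primes on $q$ and $\beta$ denote derivatives in $t$. Choose $\delta\in(0,1]$ and $M\ge1$ such that, for $|t|\le\delta$, $\|w-\bar w\|\le2\delta$ and $\xi\in Q$:

- the conditions of Definition 3, including (7), hold;
- $q$ and $q'$ are $M$-Lipschitz in $(t,w)$;
- $|\beta''|\le M$ and $\|\Phi_t(w)-w\|\le M|t|$.

Put $K_0=6144\kappa^2M^3$.

**Lemma 3.** *There are a relatively open neighborhood $U$ of $\bar w$ in $Z\times\mathbb R$ and constants $K_1,\sigma_0>0$ such that, with*
$$
\pi(\sigma)=K_1\sigma^{-2d-2}\exp(-\gamma^2N\sigma/K_0),
$$
*the following hold for all $N$ and all $\mu,r\in(0,\sigma_0]$.*

*(i) If the problem is regular, then with probability at least $1-\pi(\mu)$, the set $U$ contains no second-order stationary point of $\Theta_{N,\mu}$.*

*(ii) If $r\ge\mu$, then with probability at least $1-\pi(r)$, the set $U$ contains no $r$-local optimal solution of $\Theta_{N,\mu}$.*

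*(iii) If $r<\mu$, the conclusion of (ii) holds with probability at least $1-\pi(\mu)-K_1r^{-2d}\exp(-\gamma^2N/K_0)$.*

*Proof.* Throughout, $w\in Z\times\mathbb R$, $\|w-\bar w\|\le\delta$ and $0<t\le\delta$.

*Step 1: smoothing preserves negative curvature.* Let $\bar\Theta_\mu=\mathbb E\,\Theta_{N,\mu}$ and $p_\mu=\mathbb P\{|\mu V|\le\delta\}$. Define
$$
\tilde h(s)=\mathbb E_V\big([s+\mu V]_+\mathbf 1_{|\mu V|>\delta}\big).
$$
By (6) and the symmetry of $V$,
$$
\bar\Theta_\mu(z,u)=\mathbb E_V\big(\Theta(z,u-\mu V)\mathbf 1_{|\mu V|\le\delta}\big)+(1-p_\mu)u+\kappa P\tilde h(g(z,\xi)-u).
$$
The derivative $\tilde h'$ lies in $[0,2e^{-\delta/\mu}]$ and has Lipschitz constant $\mu^{-1}e^{-\delta/\mu}$. Since $\Phi_t$ commutes with translations in $u$, (7) gives
$$
\Delta_t\bar\Theta_\mu(w)\le-p_\mu\gamma+(1-p_\mu)M+\kappa\Big(\frac{M^2}\mu+2M\Big)e^{-\delta/\mu}\le-\frac{3\gamma}4 \tag{8}
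$$
for $\mu\le\sigma_0$, if $\sigma_0\le\delta$ is small enough.

*Step 2: decomposition.* Let $H_t(w,\xi)$ be the result of applying $\Delta_t$ to $h_\mu(g(z,\xi)-u)$. Taylor's formula gives $H_t=A_t+B_t$, where
$$
A_t=\int_{-1}^1(1-|s|)\,h_\mu''(q)(q')^2\,ds,\qquad B_t=\int_{-1}^1(1-|s|)\,h_\mu'(q)\,q''\,ds,
$$
and $q,q',q''$ are evaluated at $(ts,w,\xi)$. We have
$$
0\le A_t\le\frac{M^2}{4\mu},\quad|B_t|\le M,\quad|H_t|\le\frac{2M}t,\quad PH_t\le M,\quad PA_t\le2M. \tag{9}
$$
The fourth bound follows from (8) and $|\beta''|\le M$, and it implies the fifth. Moreover, $H_t$ is $(4M/t^2)$-Lipschitz in $w$, and $A_t$ is $(2M^3/\mu^2)$-Lipschitz in $(t,w)$.

Put $\varepsilon=\gamma/(16\kappa)$. By (8),
$$
(P_N-P)H_t(w,\cdot)\le8\varepsilon\quad\Longrightarrow\quad\Delta_t\Theta_{N,\mu}(w)\le-\gamma/4. \tag{10}
$$
With $b=3M^2/\sigma$ and $v=3M$, the exponential factor in Lemma 1 equals $\exp(-\gamma^2N\sigma/K_0)$.

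*Step 3: proof of (ii) and (iii).* Take $t=r/M$. An $r$-local optimal solution $w$ satisfies $\Delta_t\Theta_{N,\mu}(w)\ge0$. It therefore suffices to verify the hypothesis of (10) uniformly in $w$.

For (ii), apply Lemma 1 to $H_t+M\in[0,3M^2/r]$. The deviation is at most $3\varepsilon$ with the stated probability.

For (iii), apply Lemma 1 separately to $A_t\in[0,3M^2/\mu]$ and to $B_t+M\in[0,3M^2]$. The latter is $(6M^3/r^2)$-Lipschitz in $w$, because $B_t=H_t-A_t$ and $r<\mu$. The two deviations sum to at most $6\varepsilon$ with the stated probability.

*Step 4: proof of (i).* Let $\bar q(\xi)=q''(0,\bar w,\xi)$ where this derivative exists, and $\bar q(\xi)=0$ elsewhere. Let $o_\rho(\xi)$ be the least common Lipschitz constant of the functions
$$
[-\rho,\rho]\ni t\mapsto q'(t,w,\xi)-\bar q(\xi)t,\qquad\|w-\bar w\|\le\rho .
$$
It is measurable, being a supremum of countably many difference quotients, and $o_\rho\le2M$. By regularity, $o_\rho\to0$ almost surely as $\rho\downarrow0$. Dominated convergence gives $\rho\le\delta$ with $Po_\rho\le\varepsilon$. Let $U=\{w\in Z\times\mathbb R:\|w-\bar w\|<\rho\}$. (For a problem that is not regular, take $\rho=\delta$ in this definition.)

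Define $\bar B_t$ as $B_t$ with $\bar q(\xi)$ in place of $q''$. For $w\in U$ and $t\le\rho$, we have $|B_t-\bar B_t|\le o_\rho$. The function $Y=A_t+\bar B_t+M$ lies in $[0,3M^2/\mu]$, has mean at most $2M+\varepsilon\le3M$, and is $(3M^3/\mu^2)$-Lipschitz in $(t,w)$. Also,
$$
(P_N-P)H_t\le(P_N-P)Y+(P_N-P)o_\rho+2Po_\rho .
$$
Apply Lemma 1 to $Y$, indexed by $(t,w)$, and to the single function $o_\rho$. With probability at least $1-\pi(\mu)$, the right side is at most $8\varepsilon$ for all $w\in U$ and $t\le\rho$. By (10), $\Theta_{N,\mu}$ then has curvature at most $-\gamma/4$ along $\Phi$ at every point of $U\cap W$. ∎

**Theorem 2.** *Assume (A1) and (A2).*

*(a) Suppose that the problem is regular and (2) holds. With probability one, every accumulation point of second-order stationary points of (5), and in particular of local optimal solutions of (5), is second-order stationary for (4).*

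*(b) Let $r_k\ge0$ satisfy*
$$
\frac{N_k\max\{\mu_k,r_k\}}{\ln N_k}\longrightarrow\infty. \tag{11}
$$
*Suppose that either the problem is regular or $r_k\ge e^{-o(N_k)}$. With probability one, every accumulation point of $r_k$-local optimal solutions of (5) is second-order stationary for (4).*

*Proof.* By Theorem 1, the accumulation points are stationary. Fix a strict saddle point $\bar w$ of (4), and take $U$ and $\sigma_0$ from Lemma 3. For large $N$, we have $\pi(\sigma)\le K_1N^{-2}$ whenever
$$
N\sigma\ge(2d+4)K_0\gamma^{-2}\ln N. \tag{12}
$$

For (a), use Lemma 3(i). For (b), replace $r_k$ by $\min\{r_k,\sigma_0\}$, which preserves the hypotheses and enlarges the set of solutions. Use (ii) when $r_k\ge\mu_k$. When $r_k<\mu_k$, use (i) if the problem is regular and (iii) otherwise.

In each case the failure probabilities are summable, because $N_k\ge k$. Hence, with probability one, $U$ contains none of the points in question for large $k$. By the Lindelöf property, countably many such neighborhoods cover all strict saddle points. Outside one null set, no strict saddle point is therefore an accumulation point. ∎

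The second alternative in (b) applies to every closed convex set $X$.

**Corollary 1.** *Under the assumptions of Theorem 2(a), suppose that every stationary point of (4) is a strict saddle point or a strict local optimal solution. With probability one, the accumulation points of local optimal solutions of (5) are exactly the local optimal solutions of (4).*

*Proof.* One inclusion is Theorem 2(a). Conversely, a local optimal solution $\bar w$ of (4) is strict. It is thus the unique minimizer of $\Theta$ on $W\cap B$ for a closed ball $B$ centered at $\bar w$. By uniform convergence, minimizers of $\Theta_k$ on $W\cap B$ converge to $\bar w$. They eventually lie in the interior of $B$, and are then local optimal solutions of (5). ∎

## 6. Sharpness of the Smoothing Condition

We first construct a function that is locally constant at many prescribed levels.

**Lemma 4.** *Let $\nu\ge2$ be an integer and $p=3\nu+1$. There is a compactly supported $\tau\in C^\nu(\mathbb R^p)$, with $\tau(0)=0$, $|\tau|\le1$ and $\|\nabla\tau\|\le1$, that has the following property. For all large $N$ and all $|\tau^*|\le N^{-1/3}$, there is a point $s^*$ such that $\|s^*\|=O(1/\ln N)$, $|\tau(s^*)-\tau^*|\le1/N$, and $\tau$ is constant on the ball of radius $N^{-1/2}$ about $s^*$.*

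*Proof.* For $j\ge j_0$, take the cube of side $1/(2j^2)$ centered at $(1/j,0,\dots,0)$. These cubes are disjoint. Divide the $j$th cube into $\lceil2^{j/p}\rceil^p$ equal subcubes. For large $j$, there are at most $2^j$ multiples of $2^{-j}$ of absolute value at most $2^{1-j/3}$. Assign each to its own subcube.

On each such subcube, let $\tau$ be the assigned value times a rescaled copy of a fixed smooth bump, supported in the interior and equal to one on the concentric cube of half the side. Put $\tau=0$ elsewhere.

On the $j$th cube, all derivatives of order at most $\nu$ are $O(2^{-j/3}j^{2\nu}2^{j\nu/p})$. This tends to zero, so $\tau\in C^\nu$, and the bounds hold for large $j_0$. For $2^{j-1}<N\le2^j$, take $s^*$ to be the center of the appropriate subcube of the $j$th cube. ∎

**Example 1.** Fix $\alpha$, $m$, $\nu$ and $0<\gamma\le1/2$. Let $\tau$ be either the function of Lemma 4 or the zero function. Take $C=1$, $G$ the identity, and $x=(y,s)\in X=[-\frac12,\frac12]\times\mathbb R^p$.

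Let $I=[-\frac\alpha2,\frac{1-\alpha}2]$, and let $\xi$ be uniform on $(-2+I)\cup(2+I)$. Put
$$
S=\operatorname{sign}\xi,\qquad\theta_+=\frac{1-\gamma}4,\qquad\theta_-=\frac1\gamma,\qquad T=\frac{\kappa(\xi-2S)}{\theta_S}.
$$
Then $|T|\le4\kappa$ and $P(S=\pm1,\,T>0)=1/(2\kappa)$. For every interval $J$,
$$
P(S=\pm1,\,T\in J)\le\theta_\pm|J|/\kappa,
$$
with equality if $J\subseteq[-t_0,t_0]$, where $t_0=\gamma\kappa\min\{\alpha,1-\alpha\}/2$.

Let $\chi$ be smooth, with $|\chi|\le2$ and $\chi(y)=y$ on $[-1,1]$. For every $j$, set
$$
F_j(x,\xi)=\Big(\tfrac32S,\ \sqrt{2\big(4\kappa+3+T+\tau(s)\chi(y)\big)},\ 0,\dots,0\Big)^T .
$$
Near $Z$, the first coordinate of the maximizer in (3) is $-S/2$. Hence the problem is regular, and it satisfies (A1) and (A2). On $Z$,
$$
g=c_1+Sy-\tfrac12y^2+\tau(s)y+T,\qquad c_1=4\kappa+\tfrac{29}8 .
$$

Replace $(y,u)$ by coordinates $(a,b)$ through
$$
y=\frac{a-b}2,\qquad u=c_1-\frac{y^2}2+\tau(s)y+\frac{a+b}2 .
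$$
Both $a$ and $b$ are $4$-Lipschitz functions on $W$. The difference $g-u$ equals $T-a$ if $S=-1$, and $T-b$ if $S=1$. Therefore
$$
\Theta_{N,\mu}=c_1-\frac{(a-b)^2}8+\tau(s)\frac{a-b}2+\psi_-(a)+\psi_+(b), \tag{13}
$$
where $\psi_\pm(t)=t/2+\kappa P_N\big(\mathbf 1_{S=\pm1}h_\mu(T-t)\big)$. For $|a|,|b|\le t_0$, the function $\Theta$ has the same form, with $\theta_\pm t^2/2$ plus a constant in place of $\psi_\pm(t)$.

Fix $\bar\lambda\in\Lambda$, and let $\bar w$ be the point with $a=b=0$, $s=0$ and $\lambda=\bar\lambda$. It is stationary. The shift $b\mapsto b+t$ is a feasible deformation, along which
$$
\Delta_t\Theta=\theta_+-\tfrac14=-\gamma/4 .
$$
Thus $\bar w$ is a strict saddle point.

If $\tau=0$, the mappings $F_j$ do not depend on $x$. In this case, taking $a=0$ shows that $\min_u\Theta\le\Theta(\bar w)-\gamma y^2/2$ for small $|y|$. Equality holds at $y=0$, by convexity in $u$. So $\bar z$ is a local maximizer of the CVaR.

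**Theorem 3.** *There are $c,\gamma_0>0$, depending only on $\alpha$, for which the following holds in Example 1 whenever $\gamma\le\gamma_0$. Let $r_k\ge0$, and consider the inequality*
$$
\max\{\mu_k,r_k\}\le\frac c{\gamma^2}\,\frac{\ln N_k}{N_k}. \tag{14}
$$

*(a) Let $\tau$ be the function of Lemma 4, and let (14) hold along a subsequence. With probability one, for all large $k$ in this subsequence, (5) has $r_k$-local optimal solutions $w^k$ with $w^k\to\bar w$.*

*(b) Let $\tau=0$ and $N_k=k$, and let the $k$th sample consist of the first $k$ terms of one independent sequence. If (14) holds for all large $k$, then with probability one, $\bar w$ is an accumulation point of $r_k$-local optimal solutions of (5).*

*Proof.* The letter $K$ denotes constants that depend only on $\alpha$. The numbers $\eta\in(0,1/8]$ and $\gamma_0$ will be taken small, depending only on $\alpha$. The meaning of "large $N$" may depend on all fixed parameters. Put
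$$
L=\frac{\ln N}N,\qquad\ell=\frac L{320\gamma^2},\qquad c=\frac\eta{320}.
$$
Then $L\le K\gamma^2\ell$ and $\sqrt{\ell L}\le K\gamma\ell$. When $N_k\ge N\ge3$, (14) implies $\mu_k\le\eta\ell$ and $r_k\le\ell/8$.

*Step 1: two likely events.* For large $N$, with probability at least $1-N^{-2}$,
$$
|P_N(J)-P(J)|\le K\big(\sqrt{P(J)L}+L\big)\quad\text{for all intervals }J. \tag{15}
$$
To see this, apply Bernstein's inequality to the $O(N^2)$ intervals with endpoints in a grid of mesh $1/N$ on $[-3,3]$. Then approximate other intervals from inside and outside.

Divide a window $(b^*-2\ell,b^*+2\ell]$ into $\lceil800/\gamma\rceil$ equal half-open cells, of length $\delta\le\gamma\ell/200$. Call the window *dense* if each cell contains at least $(1+5\gamma)N\delta/(4\kappa)$ of the values $T_i$ with $S_i=1$ and $i\le N$. We claim that, for large $N$, with probability at least $1-N^{-2}$,
$$
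\text{some window contained in }[0,N^{-2/3}]\text{ is dense.} \tag{16}
$$

First use a Poisson number of sample points, with mean $(1-\gamma)N$. Counts in disjoint cells are then independent Poisson variables with mean $n_0=(1-\gamma)^2N\delta/(4\kappa)$, and $n_0\to\infty$. For small $\gamma$, the required count is at most $(1+8\gamma)n_0$. The Poisson rate function satisfies $(1+x)\ln(1+x)-x\le x^2/2$ for $x\ge0$. By Cramér's theorem, a cell reaches the required count with probability at least $\exp(-64\gamma^2n_0)$ for large $N$. A window is therefore dense with probability at least
$$
\exp(-64\gamma^2N\ell)=N^{-1/5}.
$$
There are at least $N^{1/4}$ disjoint windows, so all fail with probability at most $\exp(-N^{1/20})$. The Poisson number exceeds $N$ with exponentially small probability, and adding points keeps a window dense. This proves (16).

*Step 2: derivative estimates.* In Steps 2 and 3, let $N$ be large and $\mu\le\eta\ell$. Form $\psi_\pm$ from a sample of size $N'\in[N,(1+\gamma)N]$ that satisfies (15), and whose first $N$ points satisfy (16) with center $b^*$. We may keep $L=\ln N/N$ in (15), since $\ln N'/N'\le L$. Put
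$$
D_\pm(t)=\tfrac12-\kappa P_{N'}(S=\pm1,\,T>t),\qquad e_\pm(t)=-\kappa(P_{N'}-P)(S=\pm1,\,T>t).
$$
The function $D_\pm$ is nondecreasing. The function $D_\pm-e_\pm$ is $\theta_\pm$-Lipschitz and equals $\theta_\pm t$ on $[-t_0,t_0]$. By (15),
$$
|e_\pm(t)|\le K\sqrt L,\qquad|e_\pm(t')-e_\pm(t)|\le K\big(\sqrt{\theta_\pm|t'-t|L}+L\big). \tag{17}
$$
By (6), $\psi_\pm'(t)=\mathbb E_VD_\pm(t+\mu V)$. Since $V$ has exponential tails,
$$
\big|\psi_\pm'(t)-\theta_\pm t-\mathbb E_Ve_\pm(t+\mu V)\big|\le L\qquad(|t|\le t_0/2). \tag{18}
$$
For $t\le t'$ in $[-t_0/2,t_0/2]$, (17) and (18) give
$$
|\psi_\pm'(t)-\theta_\pm t|\le K\sqrt L,\qquad|\psi_\pm'(t)-D_\pm(t)|\le K\big(\sqrt{\theta_\pm\mu L}+L\big), \tag{19}
$$
$$
\psi_-'(t')-\psi_-'(t)\ge\frac{t'-t}{2\gamma}-KL. \tag{20}
$$
In (20) we used $K\sqrt{\theta_-(t'-t)L}\le\theta_-(t'-t)/2+K^2L/2$.

The dense window gives a better lower bound for $\psi_+'$:
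$$
\psi_+'(t')-\psi_+'(t)\ge\frac{1+2\gamma}4(t'-t)-\frac{\gamma\ell}{100}\qquad(b^*-\ell\le t\le t'\le b^*+\ell). \tag{21}
$$
To prove it, consider the deficit
$$
\tfrac{1+2\gamma}4(t'-t)-\big[D_+(t'+\mu V)-D_+(t+\mu V)\big].
$$

- If $|\mu V|\le\ell$, the interval $(t+\mu V,t'+\mu V]$ contains whole cells of total length at least $t'-t-2\delta$. Since $(1+5\gamma)/(1+\gamma)\ge1+2\gamma$, the deficit is at most $\delta\le\gamma\ell/200$.
- If $\ell<|\mu V|\le t_0/2$, then (17) bounds the deficit by $\frac32\gamma\ell+K(\sqrt{\ell L}+L)\le K\gamma\ell$. This case has probability at most $2e^{-1/\eta}$.
- Otherwise, the deficit is at most $\ell$ by monotonicity. This case has probability at most $2e^{-t_0/(2\mu)}$.

Taking the expectation in $V$ proves (21), for small $\eta$ and large $N$.

*Step 3: a small gradient at a dense window gives a local optimal solution.* Suppose that $|a^*|\le N^{-1/3}$, that $\tau$ is constant within distance $\ell$ of $s^*$, and that
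$$
|\partial_a\Theta_{N',\mu}|\le\frac{\gamma\ell}{100},\qquad|\partial_b\Theta_{N',\mu}|\le\frac{\gamma\ell}{100}\qquad\text{at }(a^*,b^*,s^*). \tag{22}
$$
For small $\gamma_0$, the error $KL$ in (20) is at most $\gamma\ell/100$. Let $|v_1|,|v_2|\le\ell$. Integrating (20) and (21) in (13) gives
$$
\begin{aligned}
&\Theta_{N',\mu}(a^*+v_1,b^*+v_2,s^*)-\Theta_{N',\mu}(a^*,b^*,s^*)\\
&\quad\ge\frac{v_1^2}{4\gamma}+\frac{1+2\gamma}8v_2^2-\frac{(v_1-v_2)^2}8-\frac{\gamma\ell}{50}(|v_1|+|v_2|)\\
&\quad\ge\frac\gamma8(v_1^2+v_2^2)-\frac{\gamma\ell}{50}(|v_1|+|v_2|).
\end{aligned}
$$
Here we used $(v_1-v_2)^2\le(1+1/\gamma)v_1^2+(1+\gamma)v_2^2$. The last expression is positive if $\max\{|v_1|,|v_2|\}\ge\ell/2$. The minimum over the square is therefore attained at a point with $|v_1|,|v_2|<\ell/2$.

The objective does not depend on $\lambda\in\Lambda$, nor on $s$ within distance $\ell$ of $s^*$. Since $a$ and $b$ are $4$-Lipschitz, this point, with $\lambda=\bar\lambda$, is an $(\ell/8)$-local optimal solution. It is feasible for large $N$, and it tends to $\bar w$ if $N\to\infty$ and $s^*\to0$.

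It remains to achieve (22). By (13),
$$
\partial_a\Theta_{N',\mu}=\psi_-'(a)-\frac{a-b}4+\frac{\tau(s)}2,\qquad
\partial_b\Theta_{N',\mu}=\psi_+'(b)+\frac{a-b}4-\frac{\tau(s)}2. \tag{23}
$$

*Step 4: proof of (a).* Take $N'=N=N_k$. By the Borel–Cantelli lemma, (15) and (16) hold for all large $k$ with probability one. By (19), $|\psi_+'(b^*)|\le K\sqrt L$. By (19) and the intermediate value theorem, there is $a^*$ with $|a^*|\le K\sqrt L$ and $\psi_-'(a^*)=-\psi_+'(b^*)$. Put
$$
\tau^*=2\psi_+'(b^*)+(a^*-b^*)/2 .
$$
Then $|\tau^*|\le K\sqrt L\le N^{-1/3}$. Choose $s^*$ by Lemma 4. At $(a^*,b^*,s^*)$, both derivatives in (23) have absolute value
$$
\frac{|\tau(s^*)-\tau^*|}2\le\frac1{2N}\le\frac{\gamma\ell}{100}.
$$
Since $\ell\le N^{-1/2}$ for large $N$, Step 3 proves (a).

*Step 5: proof of (b).* With probability one, (15) and (16) hold for all large sample sizes. Fix a large $N$ and its dense window. For $N\le k\le\hat N:=\lfloor(1+\gamma)N\rfloor$, add a subscript $k$ to the functions formed from the first $k$ points with parameter $\mu_k$. By (19), the function
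$$
\Gamma_k(a)=\psi_{-,k}'(a)-(a-b^*)/4
$$
has a zero $a_k$ with $|a_k|\le K\sqrt L$. At $(a_k,b^*,0)$, the first derivative in (23) vanishes and the second equals
$$
\zeta_k=\psi_{+,k}'(b^*)+(a_k-b^*)/4 .
$$
We show that $\zeta_k$ moves in small steps, and that it changes sign for infinitely many $N$.

We have $|D_{\pm,k+1}-D_{\pm,k}|\le\kappa/(k+1)\le KL$. On $[-t_0/2,t_0/2]$, (19) therefore gives
$$
|\psi_{+,k+1}'-\psi_{+,k}'|\le K(\sqrt\eta+\gamma)\gamma\ell,\qquad|\Gamma_{k+1}-\Gamma_k|\le K\sqrt\gamma\,\ell .
$$
By (20),
$$
\frac{|a_{k+1}-a_k|}{4\gamma}-KL\le|\Gamma_k(a_{k+1})|\le K\sqrt\gamma\,\ell .
$$
Hence $|a_{k+1}-a_k|\le K\gamma^{3/2}\ell$. For small $\eta$ and $\gamma_0$, it follows that
$$
|\zeta_{k+1}-\zeta_k|\le K(\sqrt\eta+\sqrt\gamma)\gamma\ell\le\gamma\ell/100\qquad(N\le k<\hat N). \tag{24}
$$

Next, (17) and (18) give $\psi_{\pm,k}'(t)=\theta_\pm t+e_{\pm,k}(0)+O(L^{3/4})$ for $|t|\le K\sqrt L$, where the implied constant may depend on $\gamma$. Since $0\le b^*\le N^{-2/3}$, we obtain, uniformly in $k$,
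$$
\zeta_k=e_{+,k}(0)-\frac{e_{-,k}(0)}{4\theta_--1}+o(N^{-1/2})=\frac{R_k}k+o(N^{-1/2}).
$$
Here $R_k$ is the $k$th partial sum of a fixed sequence of independent, identically distributed, bounded and centered variables with positive variance.

By the central limit theorem, the probability of the event
$$
\{R_N<-\sqrt N,\ R_{\hat N}>\sqrt N\}
$$
has a positive limit. These events thus occur infinitely often with positive probability, and hence with probability one by the Hewitt–Savage zero–one law. For each large such $N$, we have $\zeta_N<0<\zeta_{\hat N}$. By (24), some $k\in[N,\hat N]$ satisfies $|\zeta_k|\le\gamma\ell/100$. This is (22) with $s^*=0$, and Step 3 proves (b). ∎

Combining the two directions gives the main result.

**Theorem 4.** *Fix $\alpha\in(0,1)$, $m\ge1$, strictly increasing sample sizes $N_k$, and $0<\mu_k\to0$. The following statements are equivalent.*

*(a) $N_k\mu_k/\ln N_k\to\infty$.*

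*(b) For every regular problem satisfying (A1) and (A2), in any dimension $n$, with probability one all accumulation points of second-order stationary points of (5) are second-order stationary for (4).*

*(c) For every such problem, with probability one all accumulation points of local optimal solutions of (5) are second-order stationary for (4).*

*More generally, for given $r_k\ge0$, statement (c) holds for $r_k$-local optimal solutions if and only if (11) holds.*

*Proof.* Theorem 2 gives (a)⇒(b) and the sufficiency of (11). The implication (b)⇒(c) is immediate.

If (11) fails, then $N_k\max\{\mu_k,r_k\}/\ln N_k$ is bounded along a subsequence. For small $\gamma$, (14) holds along that subsequence. By Theorem 3(a), $r_k$-local optimal solutions then accumulate at a strict saddle point with probability one. The case $r_k=0$ gives (c)⇒(a). ∎

**Remark 1.** The saddle point in Example 1 has curvature $-\gamma/4$, and the constant $M$ of Section 5 can be chosen independently of $\gamma$. Hence, by (12), there is $K'$ independent of $\gamma$ such that $\bar w$ is almost surely not an accumulation point of local optimal solutions if
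$$
\liminf_k\frac{N_k\mu_k}{\ln N_k}>K'\gamma^{-2}.
$$
With $\tau$ as in Lemma 4, Theorem 3(a) shows that it almost surely is one if this lower limit is less than $c\gamma^{-2}$. The order $\gamma^{-2}$ in (12) is therefore exact.

## 7. Conclusions

First-order convergence of the SSAA problems requires no relation between $N_k$ and $\mu_k$, but second-order convergence does. For regular problems satisfying (A1) and (A2), it is guaranteed exactly when $N_k\mu_k/\ln N_k\to\infty$. In particular, for $a>0$, the choice $\mu_k=N_k^{-a}$ works for all such problems if and only if $a<1$. The choice $\mu_k=(\ln N_k)^2/N_k$ excludes strict saddle points while changing the objective by only $O((\ln N_k)^2/N_k)$.

Necessity concerns the whole class, and a particular problem, such as a convex one, may tolerate less smoothing. No finite degree of differentiability of the data removes the threshold, since $\nu$ in Example 1 is arbitrary. When sample points are added one at a time and $\mu_k=O(\ln k/k)$, failure occurs even for mappings that do not depend on $x$.
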